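# The Distributed Quasi-Newton Method Can Converge to a Non-Optimal Point at Arbitrarily Small Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct counterexamples to the convergence guarantee of the *distributed quasi-Newton* (DQN) method of Shorinwa and Schwager, using its own unmodified BFGS or DFP update. In each example, every secant pair has positive curvature and the inverse-Hessian estimates stay positive-definite and bounded, yet the agents converge to a common point where the gradient has norm one. For *every invertible mixing matrix* on at least two agents and every sufficiently small step-size, this happens for suitable smooth, strongly convex objectives in two variables and suitable initial data. On certain four-agent networks, arbitrarily close to exact averaging, it happens for *quadratic objectives with identity Hessians*. Conversely, for small step-sizes and bounded estimates, we prove that BFGS cannot fail in this way in one variable, under exact averaging, or with a local test on the secant pairs.

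## I. Introduction

In the DQN method [1], each agent tracks the gradient of an aggregate objective by consensus and feeds the increments of its tracker into a quasi-Newton update. According to [1], the method minimizes smooth convex objectives if the inverse-Hessian estimates remain positive-definite and bounded and the step-size is small. Convergence rates are left to future work.

In this work, we ask how far this guarantee can be taken. An upper bound on arbitrary preconditioners cannot suffice, since they could be chosen to shrink to zero. However, the matrices in DQN are generated by the algorithm, and centralized BFGS corrects its own poor estimates on smooth convex problems. We show that gradient tracking can destroy this self-correction. Consequently, the hypotheses of [1] support no convergence rate, and reducing the step-size does not restore convergence.

Our contributions are the following:

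1. For every invertible mixing matrix on at least two agents and all small step-sizes, we construct smooth, strongly convex problems on which DQN, with BFGS or DFP, converges to a non-optimal point.
2. On specific networks, we obtain the same failure for quadratics with condition number one. With 64 agents and three variables, the estimates can start from a small multiple of the identity. All examples extend to the equality-constrained method EC-DQN.
3. We prove convergence, for small step-sizes and bounded estimates, in three settings that mark the limits of these examples.

The objectives and initial data in our examples depend on the step-size and the update. We do not claim that failure has positive probability under random initialization.

Section II reviews earlier work, and Sections III and IV give the setting and two tools. Sections V and VI state the results, Section VII concludes, and the appendices contain the proofs.

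## II. Related Work

Gradient tracking [2], [3] has been combined with quasi-Newton updates in several ways. Zhang, Liu, So, and Ling [4] prove linear convergence under two-sided eigenvalue bounds, which they enforce through damping, regularization, and limited memory. They warn that plain updates may produce nearly singular matrices. The methods in [5], [6] also enforce two-sided bounds. DQN uses plain updates and assumes a bound on one side only. To our knowledge, no earlier example shows that such updates lead to a wrong limit.

Centralized BFGS with Wolfe steps converges on smooth convex problems with bounded level sets [7], [8]. The counterexamples of Mascarenhas [9] and Dai [10] are non-convex. Two recent works are closest to ours. Liu et al. [11] show that DFP with Wolfe steps can fail on a strongly convex function whose Hessian is not Lipschitz. Xie [12] shows that BFGS can converge to a non-stationary point of a nonsmooth convex function. In contrast, over a network, we obtain failure of both updates on quadratics. Short steps are known to make BFGS sensitive to gradient errors [13]. In our examples, all gradients are exact and the errors come from the tracker.

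Building a self-similar orbit and then interpolating an objective follows [9], [10], and perturbing a rescaled cycle is also used in [12]. Lemma 2 is a form of the Lyapunov–Perron argument. Our convergence proof uses summed error bounds as in [2] and the trace estimate of [7].

## III. Notation and Preliminaries

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $J=J_N=\mathbf 1\mathbf 1^{\mathsf T}/N$. Tuples such as $(1,p)$ are column vectors. A bold symbol stacks the agents' vectors as rows. For a mixing matrix $W\in\mathbb R^{N\times N}$, we set $\lambda=\|W-J\|_2$. A superscript $+$ denotes the value after one step, and $\Delta\xi=\xi^+-\xi$. Symbols introduced in an appendix are local to it.

## IV. Problem Formulation and Quasi-Newton Updates

A group of $N$ agents minimizes $f=\frac1N\sum_i f_i$ over $\mathbb R^n$, with optimal value $f^\star$. We use the assumptions of [1].

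**Assumption 1.** Each $f_i$ is convex, coercive, and $L$-smooth.

**Assumption 2.** The matrix $W$ is doubly stochastic and $\lambda<1$.

Let $g_i=\nabla f_i(x_i)$ and $\mathbf v^{(0)}=\mathbf g^{(0)}$. With step-size $\alpha$, DQN is the recurrence

$$
\mathbf x^+=W\mathbf x-\alpha W^2\mathbf d,\qquad
\mathbf v^+=W(\mathbf v+\Delta\mathbf g),\qquad
C_i^+=U(C_i,s_i,y_i),\tag{1}
$$

where $d_i=C_iv_i$, $s_i=\Delta x_i$, and $y_i=\Delta v_i$. The initial $x_i^{(0)}$ and $C_i^{(0)}\succ0$ are arbitrary. Throughout, $U$ is either of

$$
U_{\rm BFGS}=\Big(I-\frac{sy^{\mathsf T}}{y^{\mathsf T}s}\Big)C\Big(I-\frac{ys^{\mathsf T}}{y^{\mathsf T}s}\Big)+\frac{ss^{\mathsf T}}{y^{\mathsf T}s},\qquad
U_{\rm DFP}=C-\frac{Cyy^{\mathsf T}C}{y^{\mathsf T}Cy}+\frac{ss^{\mathsf T}}{y^{\mathsf T}s}.
$$

Both satisfy the secant equation $Uy=s$ and preserve positive-definiteness when $y^{\mathsf T}s>0$. For invertible $D$ and $t\ne0$, both satisfy

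$$
U(DCD^{\mathsf T},\,tDs,\,tD^{-\mathsf T}y)=D\,U(C,s,y)\,D^{\mathsf T}.\tag{2}
$$

We call an infinite run of (1) *$\gamma$-regular* if $y_i^{\mathsf T}s_i>0$ and $0\prec C_i\preceq\gamma I$ for all agents at all iterations. Such a run never needs the projection mentioned in [1]. A run *stalls* if all $x_i^{(k)}$ converge geometrically to one point $x^{(\infty)}$, all $v_i^{(k)}$ converge to $\nabla f(x^{(\infty)})$, and $\|\nabla f(x^{(\infty)})\|=1$.

Lemma 1, Remark 1, and Theorem 2 of [1] assert that the objective value along a $\gamma$-regular run tends to the optimum whenever

$$
\alpha<\frac{1-\lambda}{2\lambda^3L\gamma\sqrt{\min\{n,N\}}}.\tag{3}
$$

Our first tool shows that an arbitrarily small secant pair can change an estimate substantially.

**Lemma 1 (Reachable Estimates).** *Let $C,G\succ0$ be $2\times2$ matrices with $\det(G-C)<0$. There are two linearly independent vectors $y$ such that*

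$$U(C,tGy,ty)=G\quad\text{for all }t\neq0.$$

*Moreover, on a neighborhood of $(C,G)$, one such vector can be chosen as $y=(\chi(C,G),1)$ with $\chi$ smooth.*

Our second tool turns a solution of a limiting recurrence into an exact orbit.

**Lemma 2 (Persistence).** *Let $F(Z,Z',\nu)$ be a finite-dimensional map that is $C^1$ near $(Z^\star,Z^\star,0)$ and vanishes there. Let $F_1,F_2$ be its derivatives in $Z,Z'$ at that point. Suppose that $F_1+\zeta F_2$ is surjective for some $\zeta\in\mathbb R$, and let $\theta\in(0,1)$. For all small $\epsilon>0$ and every sequence with $\|\nu_m\|\le\epsilon\theta^m$, there is a sequence $(Z_m)_{m\ge0}$ with*

$$F(Z_m,Z_{m+1},\nu_m)=0,\qquad \sup_m\|Z_m-Z^\star\|=O(\epsilon).$$

*Proof.* Both lemmas are proved in Appendix A. ∎

## V. Distributed Unconstrained Optimization

In our examples, the agents take turns *standing*: the pull of the network almost cancels the standing agent's own step. Its neighbors keep moving, so its tracker still changes, and its secant pair need not reflect the curvature of $f$. By Lemma 1, such a pair can shrink the agent's estimate along the gradient by a fixed factor. On its other steps, the agent moves almost orthogonally to the gradient, and the shrinkage is not undone.

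**Theorem 1 (Every Invertible Mixing Matrix).** *Let $N\ge2$, and let $W$ be invertible and satisfy Assumption 2. There are constants $m_0,\gamma,\alpha_0>0$, depending only on $W$, with the following property. For either update and every $\alpha\in(0,\alpha_0]$, there are $m_0$-strongly convex, $3$-smooth functions $f_i:\mathbb R^2\to\mathbb R$ and initial data for which DQN is $\gamma$-regular and stalls.*

*Proof.* See Appendix B. ∎

Since the constants do not depend on $\alpha$, no positive step-size bound in terms of $W$, $n$, $L$, $\gamma$, and the strong convexity constant can replace (3). The theorem covers the lazy version $(I+W)/2$ of every matrix satisfying Assumption 2, and all its powers. Its objectives need not be twice differentiable. The next theorem shows that failure does not depend on such irregularity.

**Theorem 2 (Identity Hessians).** *Let $\lambda_0\in(0,1)$, and let $\mathcal I$ be either $(0,\bar\alpha]$ with $\bar\alpha<1$ or $[1,\bar\alpha]$ with $\bar\alpha<\infty$. There is a symmetric, doubly stochastic $W\in\mathbb R^{4\times4}$, with positive entries and $\lambda<\lambda_0$, with the following property. For either update and every $\alpha\in\mathcal I$, there are $q_1,\dots,q_4\in\mathbb R^2$ and initial data for which DQN on*

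$$f_i(x)=\tfrac12\|x-q_i\|^2\tag{4}$$

*is $1$-regular and stalls.*

*Proof.* See Appendix C. ∎

**Remark 1.** The proof applies to

$$
W=\frac1{280}\begin{bmatrix}19&201&51&9\\201&19&9&51\\51&9&19&201\\9&51&201&19\end{bmatrix}
$$

for every $0<\alpha<3/64$. Here $\lambda=4/5$, and all these step-sizes satisfy (3).

The runs above start from ill-conditioned estimates. The experiments with DQN in [1] start from a multiple of the identity, but this choice does not prevent failure.

**Corollary 1 (Scalar Initialization).** *Let $W$ and $\alpha$ be as in Theorem 2. For either update and every sufficiently small $c>0$, there is a $1$-regular stalled run with mixing matrix $W\otimes J_{16}$, objectives (4) on $\mathbb R^3$, and $C_i^{(0)}=cI$ for all 64 agents.*

*Proof.* See Appendix D. ∎

Every $\gamma$-regular run satisfies $y_i^{\mathsf T}s_i\ge\|s_i\|^2/\gamma$, by the secant equation. A lower bound on the observed curvature therefore does not prevent stalling. For BFGS, an upper bound does.

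**Theorem 3 (Convergence).** *Suppose that Assumptions 1 and 2 hold, that $0\prec C_i^{(k)}\preceq\gamma I$ for all $i,k$, and that $0<\alpha\gamma L\le(1-\lambda)^2/5$. Then the agents reach consensus and $f(x_i^{(k)})\to f^\star$ in each of the following cases:*

*(a) The update is BFGS, and it is skipped unless $y_i^{\mathsf T}s_i>0$ and $\|y_i\|^2\le\Lambda\,y_i^{\mathsf T}s_i$, for a fixed $\Lambda>0$. Further updates may be skipped, for example to maintain $C_i\preceq\gamma I$.*

*(b) The run is $\gamma$-regular and $n=1$.*

*(c) The run is $\gamma$-regular, $\lambda=0$, and either the update is BFGS or $f$ is a strongly convex quadratic.*

*Proof.* See Appendix E. ∎

Thus, for small step-sizes, the dimension in Theorems 1 and 2 is the least possible, and Theorem 2 cannot be extended to $\lambda=0$. With two agents and BFGS, the classification is complete: the only singular mixing matrix is $J$, and every other one admits stalling.

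## VI. Distributed Constrained Optimization

For a constraint $Ax=b$, EC-DQN [1] replaces $-d_i$ in (1) by the vector $z_i$ solving

$$C_i^{-1}z_i+A^{\mathsf T}\beta_i=-v_i,\qquad Az_i=b-Ax_i.$$

Theorem 3 of [1] asserts that its iterates converge to a first-order optimal point.

**Corollary 2.** *Each run in Theorem 1, Theorem 2, or Corollary 1 yields a run of EC-DQN, with one more variable and one constraint, that converges to a feasible non-optimal point. The mixing matrix, step-size, and regularity bound are unchanged.*

*Proof.* Append a variable $t$, add $t^2/2$ to each objective, and impose $t=0$. Start from $t=0$ with estimates $\operatorname{diag}(C_i^{(0)},\gamma)$. By induction, the estimates remain block-diagonal, the new components of $x_i$ and $v_i$ remain zero, and $z_i=(-d_i,0)$. The original run is therefore reproduced. ∎

## VII. Conclusion

Positive curvature, bounded estimates, and a small step-size do not ensure that DQN reaches a minimizer, even on quadratics with identity Hessians. For BFGS, adding a local upper bound on $\|y_i\|^2/y_i^{\mathsf T}s_i$ restores convergence without extra communication. The matrices in Theorem 2 have negative eigenvalues, and we leave open whether quadratic examples exist for positive-definite mixing matrices. We also leave open whether stalling can occur from a set of initial data of positive measure.

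## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Consider BFGS. The equation $z^{\mathsf T}(G-C)z=0$ defines two distinct lines, which locally depend smoothly on $(C,G)$. Take $z\ne0$ on either line, take $s\neq0$ orthogonal to $z$, and set $y=G^{-1}s$. Then $C^+=U(C,s,y)$ satisfies

$$C^+y=Gy,\qquad z^{\mathsf T}C^+z=z^{\mathsf T}Cz=z^{\mathsf T}Gz.$$

The vectors $y,z$ form a basis, since $y^{\mathsf T}s>0=z^{\mathsf T}s$. Hence $C^+=G$, and (2) allows any scaling $t\neq0$. The two lines give independent vectors $y$.

For DFP, use the identity $U_{\rm DFP}(C,s,y)^{-1}=U_{\rm BFGS}(C^{-1},y,s)$ and the fact that $\det(G^{-1}-C^{-1})=\det(C-G)/\det(CG)<0$.

In both cases, one of the two vectors has a nonzero second entry. Normalizing that entry defines $\chi$. ∎

*Proof of Lemma 2.* Choose a maximal minor of $F_1+\zeta F_2$ that is a nonzero polynomial in $\zeta$, and freeze the remaining coordinates at their values in $Z^\star$. We may thus assume that the system is square.

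Choose $r\in(\theta,1)$ such that the determinant has no zero on $|\zeta|=r$. Near this circle, expand $(F_1+\zeta F_2)^{-1}=\sum_{j\in\mathbb Z}G_j\zeta^j$. The $G_j$ are real, $K=\sum_j\|G_j\|r^j$ is finite, and $F_1G_j+F_2G_{j-1}=\delta_{j0}I$. On sequences with norm $\sup_{m\ge0}r^{-m}\|b_m\|$, define $(Tb)_m=\sum_{j\ge-m}G_jb_{m+j}$. Then

$$\|T\|\le K,\qquad F_1(Tb)_m+F_2(Tb)_{m+1}=b_m.$$

Write $F(Z^\star+z,Z^\star+z',\nu)=F_1z+F_2z'+Q(z,z',\nu)$. Near zero, $Q$ is $1/(4K)$-Lipschitz in each of $z,z'$, and $\|Q(0,0,\nu)\|\le K_0\|\nu\|$ for some $K_0>0$. For small $\epsilon$, the map

$$(z_m)_m\mapsto-T\big(Q(z_m,z_{m+1},\nu_m)\big)_m$$

is a $1/2$-contraction of the closed ball of radius $2KK_0\epsilon$ into itself. Its fixed point gives $Z_m=Z^\star+z_m$. ∎

## Appendix B: Proof of Theorem 1

Products and quotients of vectors in $\mathbb R^N$ are entrywise. We use periods of $P=2N$ steps, indexed by $j=0,\dots,P-1$. Agent $i$ *stands* at step $2i-2$ and *moves* at every other step.

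### 1) A scalar orbit

We find $h\in(0,1)$, $\alpha_0>0$, and $\beta\in\mathbb R^N$ with $|\beta_i|\le h/4$, depending only on $W$, with the following property. For each $\alpha\in(0,\alpha_0]$, there are $R\in(0,1)$ and vectors $\xi,u,w,a$ at times $0,\dots,P$ such that $u>0$, $0<a<2/h$, and

$$
\xi^+=W\xi-\alpha W^2(au),\qquad \Delta\xi=a^+\Delta u,\qquad w^+=W(w+\beta\Delta\xi),\tag{5}
$$

$$
(\xi,u,w)^{(P)}=R\,(\xi,u,w)^{(0)},\qquad a^{(P)}=a^{(0)}.\tag{6}
$$

Further, with $\Gamma=W^{-1}u^+-u$:

- **(S)** If agent $i$ stands, then $\Delta\xi_i=\Delta u_i=\Gamma_i=0$, $a_i^+>a_i$, and $\Delta w_i\ne0$.
- **(M)** If agent $i$ moves, then $\Delta\xi_i<0$ and $h/2<\Gamma_i/\Delta\xi_i<2$.

Take $h>0$ and $\rho<1$ with $(h,\rho)$ near $(0,1)$, and set $\alpha=h(1-\rho)$ and $R=\rho^N$. Block $i$ consists of a *short* step $2i-2$ and a *long* step $2i-1$. Each block has an unknown $z\in\mathbb R^N$, and a prime refers to the next block, cyclically. In block $i$, define

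$$
A_0=\mathbf 1+hz,\qquad S_0=\frac{\mathbf 1^{\mathsf T}A_0}{N-1}(\mathbf 1-e_i).
$$

Let $X\perp\mathbf 1$ solve $(I-W)X=W^2A_0-S_0$. It exists uniquely because the right side has zero sum and $\lambda<1$. Set

$$
B=\rho X'-X-S_0,\qquad S_1=h^{-1}\mathbf 1+B,
$$

$$
A_1=W^{-2}\big(S_1+(I-W)(X+S_0)\big),\qquad r=\frac{S_0}{hA_1}.
$$

The quantities $B$, $hA_1$, and $r$ extend smoothly to $h=0$, where $hA_1=\mathbf 1$. Define the orbit by

| time | $\xi/\rho^{i-1}$ | $u/\rho^{i-1}$ | $a$ |
|---|---|---|---|
| $2i-2$ | $\mathbf 1-\alpha X$ | $\mathbf 1+\alpha hr$ | $A_0/(\mathbf 1+\alpha hr)$ |
| $2i-1$ | $\mathbf 1-\alpha(X+S_0)$ | $\mathbf 1$ | $A_1$ |

and by (6) at time $P$. The two increments of $\xi/\rho^{i-1}$ are $-\alpha S_0$ and $-\alpha S_1$. The definitions of $X$ and $A_1$ give the first equation in (5). The second holds on short steps by the definition of $r$. On long steps, it is equivalent to

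$$
z'=B+hr'\big[\rho A_0'+(1-\rho)(\mathbf 1+hB)\big].\tag{7}
$$

At $h=0$, the right side does not depend on any of the unknowns $z$. The implicit function theorem therefore solves (7) in all blocks simultaneously, with $z$ bounded for $(h,\rho)$ near $(0,1)$.

On short steps, $\Gamma/\rho^{i-1}=-\alpha S_0/A_1$. On long steps, $\Gamma/\rho^{i-1}=-\alpha(h^{-1}\mathbf 1-\rho hW^{-1}r')$. The ratio in (M) is thus $h(1+O(h))$ or $1+O(h)$, respectively. The entries of $a$ alternate between $1+O(h)$ and $h^{-1}+O(1)$. For small $h$, this proves every assertion not involving $w$.

Let $q=(1,\dots,1,1-N)$ and $\beta=t(I+W^{-1})q$ with $t>0$. For $\rho\in(\lambda,1)$, the number $R$ is not an eigenvalue of $W^P$. Hence (5) and (6) determine $w$ uniquely. The vector $\hat w=-\frac{h}{t\alpha}(I-J)w$ is independent of $t$ and satisfies

$$\hat w^+=W\hat w+(W-J)\psi,\qquad \psi=-\frac{h}{t\alpha}\beta\Delta\xi.$$

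As $(h,\rho)\to(0,1)$, the forcing $\psi$ tends to $0$ on short steps and to $(I+W^{-1})q$ on long steps. Since $I-W^P$ is invertible on $\mathbf 1^\perp$, $\hat w$ tends to the unique $P$-periodic, zero-sum solution of the limiting recurrence. That solution has period two and satisfies $(I-W^2)\hat w=(I+W)q$ at even times. Therefore, on short steps,

$$\frac{h}{t\alpha}\Delta w=(I-W)\hat w-W\psi\longrightarrow q.$$

All entries of $q$ are nonzero, which completes (S). Fix a small $h$, then a small $t$, and let $\rho$ range over a short interval $[\rho_0,1)$. This gives $\alpha_0=h(1-\rho_0)$.

### 2) An exact planar orbit

Fix $\alpha$. Let $\vartheta\in(0,1)$ be chosen below. In period $m$, put $\omega=\epsilon R^m$, $\kappa=\epsilon\vartheta^m$, and $D=\operatorname{diag}(1,\kappa\omega)$. We seek

$$
x_i=(\omega\xi_i,\kappa^2\omega^2\eta_i),\quad v_i=(\omega u_i,1+\omega w_i),\quad C_i=D\hat C_iD,\quad \hat C_i=\begin{bmatrix}a_i&\kappa b_i\\\kappa b_i&c_i\end{bmatrix}.
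$$

Let $Z$ collect $\xi,u,w,a,\eta,b,c$ at times $0,\dots,P-1$, and let $Z'$ collect them in the next period. To match the scalings, their values at time $P$ are defined as the time-zero entries of $Z'$ multiplied, respectively, by

$$R,\quad R,\quad R,\quad 1,\quad \vartheta^2R^2,\quad \vartheta^2R,\quad \vartheta^2R^2.$$

The rescaled secant pairs are

$$\hat s_i=D^{-1}s_i/\omega=(\Delta\xi_i,\kappa\Delta\eta_i),\qquad \hat y_i=Dy_i/\omega=(\Delta u_i,\kappa\omega\Delta w_i).$$

At every step, impose

$$
\xi^+=W\xi-\alpha W^2\big(au+\kappa^2b(\mathbf 1+\omega w)\big),\qquad \Delta\xi=a^+\Delta u+\kappa^2\omega b^+\Delta w,\tag{8}
$$

$$
\eta^+=W\eta-\alpha W^2\big(bu+c(\mathbf 1+\omega w)\big),\qquad \Delta\eta=b^+\Delta u+\omega c^+\Delta w,\tag{9}
$$

$$
w^+=W(w+\beta\Delta\xi+\kappa^2\omega\Delta\eta).\tag{10}
$$

Equations (8) and (9) express the $\mathbf x$-update in (1) and the secant equations $\hat C_i^+\hat y_i=\hat s_i$. For a moving agent, also impose

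$$c_i^+=U(\hat C_i,\hat s_i,\hat y_i)_{22}.\tag{11}$$

For a standing agent, impose

$$
\Delta u_i=\kappa\omega\,\Delta w_i\,\chi(\hat C_i,\hat C_i^+),\qquad \Gamma_i=\Delta\xi_i+\kappa^2\omega\beta_i\Delta\eta_i.\tag{12}
$$

Write (8)–(12) as $F(Z,Z',(\kappa,\omega))=0$. We verify the hypotheses of Lemma 2.

*Fixed point.* At $\kappa=\omega=0$, equation (11) reads $c_i^+=c_i$. Take $\xi,u,w,a$ from Part 1. Set $c_i=1$ through time $2i-2$ and $c_i=\vartheta^2R^2$ afterward. By (S), $\hat C_i^+-\hat C_i$ is diagonal with entries of opposite signs at a standing step. Thus Lemma 1 supplies a smooth $\chi$ for each agent, and (12) holds.

Equation (9) can be solved backward: its second part gives $\eta$, and its first part then gives $b$, because $W$ is invertible and $u>0$. This expresses $(\eta,b)^{(0)}$ as an affine function of $(\eta,b)^{(P)}$, whose linear part is independent of $\vartheta$. The condition $(\eta,b)^{(P)}=\vartheta^2(R^2\eta^{(0)},Rb^{(0)})$ therefore has a solution for small $\vartheta$. Fix such a $\vartheta$. This defines $Z^\star$, and $F$ is smooth nearby because $\Delta u_i\Delta\xi_i>0$ at moving steps.

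*Surjectivity.* We show that $F_1$ is surjective. Dots denote variations, which vanish at time $P$, and the linearized equations have arbitrary right sides.

At a standing step, $\Delta u_i=0$, so the second part of (8) prescribes $\Delta\dot\xi_i-a_i^+\Delta\dot u_i$. Given this equation, (12) is equivalent to prescribing the two numbers

$$\Delta\dot u_i\qquad\text{and}\qquad\big((W^{-1}-I)\dot u^+\big)_i.$$

Row $i$ of $W^{-1}-I$ is nonzero, since $e_i^{\mathsf T}W=e_i^{\mathsf T}$ would contradict $\lambda<1$ and $N\ge2$. We can therefore meet both conditions by choosing $\dot u$ at times $2i-1$ and $2i-2$. Different agents use disjoint times.

Having fixed $\dot u$, proceed backward from $j=P-1$. Equation (11) gives $\dot c_i$ for moving agents, and we set $\dot c_i=0$ for a standing agent. Then (8) gives $\dot\xi,\dot a$, (9) gives $\dot\eta,\dot b$, and (10) gives $\dot w$. Hence $F_1$ is surjective.

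Lemma 2 now gives an infinite solution uniformly within $O(\epsilon)$ of $Z^\star$. For small $\epsilon$, it satisfies $0\prec C_i\preceq(3/h)I$. It remains to check the quasi-Newton update.

At a moving step, $\hat y_i^{\mathsf T}\hat s_i>0$ by continuity. The symmetric matrix $\hat C_i^+-U(\hat C_i,\hat s_i,\hat y_i)$ has zero $(2,2)$ entry and annihilates $\hat y_i$, whose first entry is nonzero. It is therefore zero.

At a standing step, $\hat y_i=\kappa\omega\Delta w_i(\chi,1)\ne0$ and $\hat s_i=\hat C_i^+\hat y_i$. The curvature is thus positive, and Lemma 1 gives $U(\hat C_i,\hat s_i,\hat y_i)=\hat C_i^+$. By (2), the matrix update in (1) holds at every step.

### 3) The objective functions

For each agent, we construct

$$f_i(t,t')=\phi_i(t)+\beta_i\,tt'+\tfrac12t'^2+\ell_it'.$$

Choose $\ell_i$ so that the second entries of $\nabla f_i(x_i^{(0)})$ and $v_i^{(0)}$ agree. Then (10) is the second coordinate of the tracker update.

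Let $t_k$ be the first entry of $x_i^{(k)}$. The first coordinate of the tracker update holds if $\phi_i'(t_k)=\pi_k$, where $\pi_0$ is determined by $v_i^{(0)}=\nabla f_i(x_i^{(0)})$ and

$$\pi_{k+1}-\pi_k=\omega(\Gamma_i-\kappa^2\omega\beta_i\Delta\eta_i).$$

By (M), a moving step decreases $t_k$ by at least a fixed multiple of $\omega$, and its slope $\Delta\pi/\Delta t$ lies in a fixed compact subset of $(h/2,2)$. By (12), a standing step has $\Delta\pi=\Delta t=O(\epsilon\omega)$. Standing steps are never consecutive.

For small $\epsilon$, sorting the points $(t_k,\pi_k)$ by abscissa can therefore only exchange or merge the two endpoints of a standing step. After sorting, all consecutive slopes lie in $[h/2,2]$. Also, $t_k\to0$ and $\pi_k$ converges. Define $\phi_i'$ by linear interpolation, by continuity at $0$, and with slope one outside $[0,\max_kt_k]$.

Since $|\beta_i|\le h/4$, the function $f_i$ is $(h/4)$-strongly convex and $3$-smooth. The constructed sequences are a $(3/h)$-regular run of (1), with $x_i^{(k)}\to0$ geometrically and $v_i^{(k)}\to(0,1)$. The invariant $\sum_iv_i=\sum_ig_i$ gives $\nabla f(0)=(0,1)$, so the run stalls. ∎

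## Appendix C: Proof of Theorem 2

### 1) The network

Let $\Pi$ be the $2\times2$ exchange matrix. For small $\tau\in(0,1/4]$ and $\delta$ near zero, set

$$
\theta=\frac{\tau(1-\tau)+\delta}{1-\tau^2-\delta},\quad \rho=\sqrt\theta,\quad K=(1+\theta)(1-2\tau^2-2\delta),\quad \mu=\frac{-2\theta}{1+\sqrt{1-4K\theta}}.
$$

Then $\theta+\mu=-K\mu^2\neq0$. Define

$$
W_1=\Big(\tau I+\frac{1-\tau}\rho\Pi\Big)^{-1},\qquad W_2=\frac{1+\mu}2I+\frac{1-\mu}2\Pi,
$$

$$
W=\frac12\begin{bmatrix}W_2+W_1&W_2-W_1\\W_2-W_1&W_2+W_1\end{bmatrix}.
$$

The matrix $W$ is symmetric with unit row sums. For a step-size $\alpha$, put

$$
p=1-\tau-\frac{\alpha\theta}{\tau(1-\theta)},\qquad a=\frac{\tau^3}{\tau(1-\tau)+\alpha}<\tau,\qquad \sigma=p\delta.
$$

At $\delta=0$, we have $\theta=\tau/(1+\tau)$ and $p=1-\tau-\alpha$, and $W\to J$ as $\tau\to0$. Fix $\tau$ so that $W$ has positive entries, $\lambda<\lambda_0$, and $p$ is bounded away from zero on $\mathcal I$. Then choose a small $\delta\ne0$ with the sign of $p$, so that these properties persist and

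$$
0<\frac\delta p<\frac{(1-\theta)a\tau}{(1+\theta)(\tau-a)}\qquad\text{for all }\alpha\in\mathcal I.\tag{13}
$$

In particular, $\sigma>0$. Remark 1 uses $\tau=1/4$ and $\delta=3/80$. There $\theta=1/4$, $\mu=-1/2$, and (13) reduces to $\alpha<3/64$.

### 2) The rescaled recurrence

Let agents 3 and 4 be the mirror images of agents 1 and 2 under $\operatorname{diag}(-1,1)$. The first coordinates of agents 1 and 2 then mix by $W_1$, and the second coordinates mix by $W_2$. By (2), the update preserves this symmetry.

Agent 1 moves at even iterations and stands at odd ones, and agent 2 does the reverse. We list them in the order $(\mathrm m,\mathrm s)$ of their current roles. At iteration $k$, put $\omega=\epsilon\rho^k$ and $D=\operatorname{diag}(1,\omega)$, and write

$$x_r=(\omega\xi_r,\omega^2\eta_r),\qquad v_r=(\omega u_r,1+\omega^2w_r),\qquad C_r=D\hat C_rD,\qquad r\in\{\mathrm m,\mathrm s\}.$$

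Let $Z=(\xi,u,\eta,w,\hat C_{\rm m},\hat C_{\rm s})\in\mathbb R^{14}$, and let $Z'$ be the next state. With $E=\operatorname{diag}(1,\rho)$, the next values in the current scaling and order are

$$\xi^+=\rho\Pi\xi',\quad u^+=\rho\Pi u',\quad \eta^+=\theta\Pi\eta',\quad w^+=\theta\Pi w',\quad \hat C^+_{\rm m}=E\hat C'_{\rm s}E,\quad \hat C^+_{\rm s}=E\hat C'_{\rm m}E.$$

Define

$$(d_{1r},d_{2r})=\hat C_r(u_r,1+\omega^2w_r),\qquad \hat s_r=(\Delta\xi_r,\Delta\eta_r),\qquad \hat y_r=(\Delta u_r,\omega^2\Delta w_r).$$

For objectives (4), $\Delta\mathbf g=\Delta\mathbf x$. We impose the following fourteen scalar equations, denoted by $F(Z,Z',\omega)=0$:

$$\xi^+=W_1\xi-\alpha W_1^2d_1,\qquad u^+=W_1(u+\Delta\xi),\tag{14}$$

$$\eta^+=W_2\eta-\alpha W_2^2d_2,\qquad w^+=W_2(w+\Delta\eta),\tag{15}$$

$$\hat C_{\rm m}^+=U(\hat C_{\rm m},\hat s_{\rm m},\hat y_{\rm m}),\tag{16}$$

$$\hat s_{\rm s}=\hat C^+_{\rm s}\hat y_{\rm s},\qquad \Delta u_{\rm s}=\omega^2\Delta w_{\rm s}\,\chi(\hat C_{\rm s},\hat C_{\rm s}^+).\tag{17}$$

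### 3) A fixed point at $\omega=0$

Let $M(t)=t(1,p)(1,p)^{\mathsf T}+\sigma e_2e_2^{\mathsf T}$, which is positive-definite for $t>0$. Define $Z^\star$ by

$$\xi=\frac{\alpha(1,\rho)}{1-\theta},\qquad u=\frac\xi\tau,\qquad \eta=\frac{\alpha p(1,\theta)}{1-\theta^2},\qquad w=-\alpha p(\theta\Pi-W_2)^{-1}W_2e_1,$$

$$\hat C_{\rm m}=M(a),\qquad \hat C_{\rm s}=E^{-1}M(\tau)E^{-1}.$$

The inverse exists because $\theta\Pi-W_2$ has eigenvalues $\theta-1$ and $-\theta-\mu$. At $Z=Z'=Z^\star$, we have $\Delta\xi=-\alpha e_1$ and $\Delta\eta=-\alpha pe_1$. The identities $a(u_{\rm m}+p)=\tau^2$ and $\theta u_{\rm m}+p=1-\tau$ give

$$d_1=\Big(\tau^2,\frac{\tau(1-\tau)}\rho\Big)=\tau W_1^{-1}e_1,\qquad d_2=p\,(\tau^2+\delta,\;1-\tau^2-\delta).$$

Direct multiplication gives $W_1^{-1}\xi^+=\xi-\alpha\tau e_1$, which proves both parts of (14). In the first part of (15), the sum of the two rows is an identity, and their difference is equivalent to $\theta+\mu=-K\mu^2$. The second part holds by the definition of $w$. Taking its sum and difference yields

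$$\Delta w_{\rm s}=-\frac{\alpha p\,\theta(1-\mu)}{2(\theta+\mu)}\neq0.\tag{18}$$

The moving pair is $\hat s_{\rm m}=-\alpha(1,p)$ and $\hat y_{\rm m}=-(\alpha/\tau)e_1$. With this pair, both updates map $M(a)$ to $M(\tau)$, proving (16).

For the standing agent, $E(\hat C_{\rm s}^+-\hat C_{\rm s})E=E^2M(a)E^2-M(\tau)$. Its determinant is

$$(1-\theta)\big[(1+\theta)(\tau-a)\sigma-(1-\theta)a\tau p^2\big],$$

which is negative by (13). Lemma 1 therefore supplies a smooth $\chi$. Finally, (17) holds because $\hat s_{\rm s}=\hat y_{\rm s}=0$.

### 4) The linearization

Choose a real $\zeta\notin\{0,1\}$ for which $\rho\zeta\Pi-I$, $\theta\zeta\Pi-I$, and $\theta\zeta\Pi-W_2$ are invertible. Suppose that a variation $\dot Z$, with $\dot Z'=\zeta\dot Z$, solves the linearization of (14)–(17) at $\omega=0$. Write $\dot C_r$ for the variation of $\hat C_r$. We show that $\dot Z=0$.

Equation (17) gives $\Delta\dot u_{\rm s}=\Delta\dot\xi_{\rm s}=\Delta\dot\eta_{\rm s}=0$. The second row of $W_1^{-1}\dot u^+=\dot u+\Delta\dot\xi$ becomes

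$$(1-\tau)(\zeta-1)\dot u_{\rm s}=0.$$

Since $\rho\zeta\dot u_{\rm m}=\dot u_{\rm s}$, we get $\dot u=0$. Equation (14) then gives $\Delta\dot\xi=0$, so $\dot\xi=0$ and $\dot d_1=0$.

The secant equation implied by (16) linearizes to

$$\zeta\,\Delta u_{\rm m}\big((\dot C_{\rm s})_{11},\,\rho(\dot C_{\rm s})_{12}\big)=(0,\Delta\dot\eta_{\rm m}).$$

Thus $(\dot C_{\rm s})_{11}=0$. From $\dot d_{1\rm s}=0$, we obtain $(\dot C_{\rm s})_{12}=0$, and hence $\Delta\dot\eta_{\rm m}=0$. It follows that $\dot\eta=0$, and (15) gives $\dot d_2=\dot w=0$. Now $\dot d_{2\rm s}=0$ gives $\dot C_{\rm s}=0$.

Since $\dot C_{\rm m}(u_{\rm m},1)=0$, we have $\dot C_{\rm m}=tzz^{\mathsf T}$ with $z=(1,-u_{\rm m})$. The derivative of $U$ in $C$ is $\dot C\mapsto Q\dot CQ^{\mathsf T}$, where

$$Q=I-\frac{sy^{\mathsf T}}{y^{\mathsf T}s}\ \text{ for BFGS},\qquad Q=I-\frac{Cyy^{\mathsf T}}{y^{\mathsf T}Cy}\ \text{ for DFP}.$$

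Here both matrices equal $I-(1,p)e_1^{\mathsf T}$, so $Qz=(0,-\tau^2/a)\ne0$. Equation (16) forces $t=0$. Hence the square matrix $F_1+\zeta F_2$ is invertible.

### 5) The run

Lemma 2 gives an infinite solution of (14)–(17) within $O(\epsilon)$ of $Z^\star$. For small $\epsilon$, all estimates are positive-definite, and moving pairs have positive curvature. By (17) and (18), $\hat y_{\rm s}$ is a nonzero multiple of $(\chi,1)$. Standing pairs therefore also have positive curvature, and Lemma 1 shows that they produce $\hat C^+_{\rm s}$.

Set $q_i=x_i^{(0)}-v_i^{(0)}$. By (2), we obtain a run of (1) on (4). Every $C_i^{(k)}$ is within $O(\epsilon)$ of $\operatorname{diag}(a,0)$ or $\operatorname{diag}(\tau,0)$, so its trace is below $1/2$. Finally, $x_i^{(k)}\to0$ geometrically and $v_i^{(k)}\to(0,1)$, which equals $\nabla f(0)$ by the tracking invariant. ∎

## Appendix D: Proof of Corollary 1

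Take $c\in(0,a)$, with $a$ from Appendix C, so that $c<1/4$ and $\alpha c<1$. Let $(X_i,V_i,C_i)$ be the initial state of a run from that appendix. Choose $\epsilon$ so small that $c$ lies strictly between the eigenvalues of each $C_i$. We replace each agent by a class of 16 agents and prepend one iteration.

Fix a class $i$. For small $t\in\mathbb R^2$, put $P_t=[\,I_2\ \ t\,]$ and

$$G_t=cI_3+P_t^{\mathsf T}(C_i-cI_2)P_t\succ0.$$

The leading $2\times2$ block of $G_t$ is $C_i$. The matrix $G_t-cI_3$ is indefinite on the plane $\operatorname{range}P_t^{\mathsf T}$ and vanishes on its orthogonal complement. Applied in this plane, Lemma 1 gives two independent vectors $y$ with $U(cI_3,s,y)=G_t$, where $s=G_ty$. Denoting the first two coordinates by a prime, we have

$$s'-C_iy'=(t^{\mathsf T}y')(C_i-cI_2)t.$$

Take both pairs for $t=0$. For each of two independent small vectors $t$, take one pair with $t^{\mathsf T}y'\neq0$. The four resulting vectors $(s',y')$ span $\mathbb R^4$.

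Assign each of these pairs to four agents, using two nonzero scalings and their reflections in the third coordinate. Every real number is a sum of two nonzero numbers. Hence the class mean of $(s',y')$ can be prescribed arbitrarily, while the third coordinates have mean zero.

Since $W$ and $I-\alpha cW$ are invertible, there are $\mathbf X^-,\mathbf V^-\in\mathbb R^{4\times2}$ with

$$\mathbf X^--\alpha cW\mathbf V^-=W^{-1}\mathbf X,\qquad \mathbf V^--\mathbf X^-=W^{-1}\mathbf V-\mathbf X.$$

Prescribe the class mean of $(s',y')$ to be $(X_i-X_i^-,V_i-V_i^-)$. Initialize an agent with assigned pair $(s,y)$ at $x=(X_i,0)-s$ and $v=(V_i,0)-y$, and give it the objective (4) with $q=x-v$. The first iteration, with mixing matrix $W\otimes J_{16}$, takes this agent to $(X_i,0)$ and $(V_i,0)$. Its secant pair is the assigned one, and its new estimate is $G_t$ or the reflection of $G_t$.

We continue by induction. The third coordinates of the directions cancel between reflected agents under mixing, so all later secant pairs have third coordinate zero. For such pairs, either update acts on the leading block by its planar formula and does not increase the $(3,3)$ entry. The planar run is therefore reproduced, and all traces stay below one. ∎

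## Appendix E: Proof of Theorem 3

Let $\bar x$ be the mean iterate, and let tildes denote multiplication by $I-J$. Let $\mathbf e$ have rows $v_i-\nabla f(\bar x)$. We use Frobenius norms and write $|\mathbf d|_K^2=\sum_{k\le K}\|\mathbf d^{(k)}\|^2$. The letter $c$ denotes constants independent of $K$. From (1),

$$\tilde{\mathbf x}^+=(W-J)\tilde{\mathbf x}-\alpha(W-J)^2\mathbf d,\qquad \mathbf s=(W-I)\tilde{\mathbf x}-\alpha W^2\mathbf d,\qquad \tilde{\mathbf v}^+=(W-J)(\tilde{\mathbf v}+\Delta\mathbf g).$$

Also, $\|\Delta\mathbf g\|\le L\|\mathbf s\|$ and $\|\mathbf e\|\le\|\tilde{\mathbf v}\|+L\|\tilde{\mathbf x}\|$. Consequently,

$$|\tilde{\mathbf x}|_K\le c+\frac{\alpha|\mathbf d|_K}{1-\lambda},\qquad |\mathbf s|_K\le c+\frac{3\alpha|\mathbf d|_K}{1-\lambda},\qquad |\mathbf e|_K\le c+\frac{4\alpha L|\mathbf d|_K}{(1-\lambda)^2}.\tag{19}$$

Smoothness gives

$$N\big(f(\bar x^+)-f(\bar x)\big)\le-\alpha\langle\mathbf v,\mathbf d\rangle+\alpha\|\mathbf e\|\|\mathbf d\|+\tfrac12\alpha^2L\|\mathbf d\|^2.\tag{20}$$

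Put $T_K=\sum_{k\le K}\langle\mathbf v^{(k)},\mathbf d^{(k)}\rangle$. Since $C_i^2\preceq\gamma C_i$, we have $|\mathbf d|_K^2\le\gamma T_K$. Summing (20) and using (19) yields

$$\alpha\big(1-\tfrac45-\tfrac1{10}\big)T_K\le c+c\sqrt{T_K}.$$

Thus $T_K$ is bounded, and $\mathbf d,\tilde{\mathbf x},\mathbf s,\mathbf e$ are square-summable. In particular, the agents reach consensus and $y_i^{(k)}\to0$. By (20), the positive increments of $f(\bar x^{(k)})$ are summable, so this sequence converges. By coercivity, $\bar x^{(k)}$ is bounded.

Suppose that the limit exceeds $f^\star$. By convexity, $\|\nabla f(\bar x^{(k)})\|$ is eventually bounded away from zero. Hence $\|v_i^{(k)}\|\ge c_1>0$ for all large $k$. Boundedness of $T_K$ gives

$$\sum_k\lambda_{\min}(C_i^{(k)})<\infty\qquad\text{for every }i.\tag{21}$$

We contradict (21) in each case.

*(a)* A BFGS update increases $\operatorname{trace}C_i^{-1}$ by at most $\|y_i\|^2/y_i^{\mathsf T}s_i\le\Lambda$. Thus $\lambda_{\min}(C_i^{(k)})\ge1/(c+\Lambda k)$, which is not summable.

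*(b)* For large $k$, the $v_i^{(k)}$ share the sign of $f'(\bar x^{(k)})$. Hence

$$\sum_i|s_i|\ge\Big|\sum_is_i\Big|=\alpha\sum_iC_i|v_i|\ge\alpha c_1\sum_iC_i.$$

Since $C_i^+=|s_i|/|y_i|$ and $y_i\to0$, the sum $\sum_iC_i$ eventually at least doubles at every step.

*(c)* For $k\ge1$, all agents hold the same point and the exact gradient of $f$ there. Co-coercivity gives $\|y_i\|^2\le L\,y_i^{\mathsf T}s_i$, so the argument in (a) applies to BFGS. For DFP on a quadratic with Hessian $H\succ0$, let $B=C_i^{-1}$. Since $y=Hs$,

$$B^+-H=\Big(I-\frac{ys^{\mathsf T}}{y^{\mathsf T}s}\Big)(B-H)\Big(I-\frac{sy^{\mathsf T}}{y^{\mathsf T}s}\Big).$$

Thus $H^{-1/2}(B-H)H^{-1/2}$ is multiplied on both sides by an orthogonal projection. The matrices $B$ remain bounded, again contradicting (21).

Therefore $f(\bar x^{(k)})\to f^\star$, and consensus gives $f(x_i^{(k)})\to f^\star$ for every agent. ∎
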